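# Hiding a Radius: A Short Proof of the Radial Budget Law

Claude

*Autonomous unpublished manuscript*

## Abstract

The radial budget law states that sampling a random codebook from adaptive bands of Hamming shell denoisers requires a budget linear in dimension. We give a short, elementary proof. The hard distribution hides an integer radius, and the oracle returns the uniform background mean whenever that answer is within tolerance. A shell then reveals something with probability that decays geometrically in its distance from the hidden radius or its reflection. One sum bounds the cost of a band, and one union bound handles adaptivity. No rate grid, localization of radii, or coupling of kernels is needed. The argument also strengthens the theorem: it removes the evaluation cap, covers all moment orders at once, and charges a band of half width $b$ only $b+\log(1/\varepsilon)$. At fixed accuracy, the evaluation lower bound improves from $\Omega(d/\log d)$ to $\Omega(d)$.

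## 1 Introduction

The running time of a diffusion sampler is dominated by its calls to a denoiser. Xun & Price (2026) showed that many calls can be unavoidable: when the target is a random codebook of unknown size, the sampler must search for a noise level at which the codebook is visible.

Does it help to request many neighboring levels at once? *Beyond Query Count: A Radial Budget for Sampling* (Anonymous, 2026), cited below as BQC, answers this question for noise that flips an exact number of coordinates. Its main theorem charges each request its half width plus a logarithmic term, and shows that the total charge must be linear in dimension.

The proof in BQC works on two scales. The sampler chooses radii, while the hidden parameter is a rate. Radii are converted into windows of rates, the relevant windows are localized, and the grid points they cover are counted. A coupling theorem then tracks hits inside the windows and disagreements outside them under two separate budgets.

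We work with radii throughout and keep a single budget. Three choices make this possible.

- **Round to the background at each point.** The oracle returns the background mean if it is within tolerance, and the exact mean otherwise. Accuracy holds by definition (Section 4.1).

- **Hide a radius.** We draw a radius $J$ and use just enough codewords to place about one in a shell of that radius. Expected occupancies become ratios of binomial coefficients, and one product inequality supplies the geometry (Section 4.2).

- **Charge each query its probability of revealing anything.** Averaged over the instance, this probability is $O((b+\log(1/\varepsilon))/d)$. These charges add along the run that receives only background answers (Sections 4.3 and 4.4).

The model, the theorem, and the insight that a band should be charged additively are due to BQC. Codebooks of hidden size and the comparison with a background run come from Xun & Price (2026). The rounding rule is the standard adversary of statistical query lower bounds. Section 5 gives detailed credit. The proof invokes no result from these works.

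## 2 Model and Cost

We use the model of BQC without change. Let $V_d=\{-1,+1\}^d$, and let $H_k(x)$ be the set of points at Hamming distance $k$ from $x\in V_d$. This shell has $B_k=\binom dk$ points. Radii and half widths range over $\{0,\dots,d\}$, and $\log$ is the natural logarithm.

A random codebook $S=(Y_1,\dots,Y_n)$ consists of independent uniform points of $V_d$. Its rate is $\rho(n)=d^{-1}\log n$ and its support is $A(S)=\{Y_1,\dots,Y_n\}$. The target is $\nu_S=n^{-1}\sum_i\delta_{Y_i}$. Rates must lie in a fixed interval $I=[\kappa_L,\kappa_U]$ with $0<\kappa_L<\kappa_U<\log 2$. Every interval allowed in BQC has this form.

Let $P_{S,k}$ be the law of a draw from $\nu_S$ after a uniform set of $k$ coordinates is flipped. Write $N_{S,k}(x)$ for the number of indices $i$ with $Y_i\in H_k(x)$. The posterior mean and the background mean, also called the null mean, are

$$m_{S,k}(x)=\frac1{N_{S,k}(x)}\sum_{i:\,Y_i\in H_k(x)}Y_i,\qquad m_{U,k}(x)=\Big(1-\frac{2k}d\Big)x,$$

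with $m_{S,k}(x)=m_{U,k}(x)$ when $N_{S,k}(x)=0$. A uniform point of $H_k(x)$ differs from $x$ in each coordinate with probability $k/d$, so its mean is $m_{U,k}(x)$.

**Definition 1** (Accuracy). A response family $\{\widehat m_{S,k}\}$ is $(p,\varepsilon)$ accurate if, for all $S$ and $k$,

$$\mathbb E_{X\sim P_{S,k}}\left(\frac{\|\widehat m_{S,k}(X)-m_{S,k}(X)\|_2}{\sqrt d}\right)^p\le\varepsilon^p.$$

A band query $(x,k_0,b)$ returns $\widehat m_{S,k}(x)$ for each radius in

$$K_b(k_0)=\{k\in\{0,\dots,d\}:|k-k_0|\le b\}.$$

An algorithm makes queries $(x_t,k_t,b_t)$, stops, and outputs $\widehat X$. Each decision may depend on earlier responses and on a random seed $\omega$ independent of the instance. Appendix A explains why this includes algorithms specified by probability kernels.

## 3 Lower Bounds Without an Evaluation Cap

We prove the following strengthening of the radial budget law.

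**Theorem 2** (Radial budget law without a cap). *There are constants $c>0$ and $d_0$, depending only on $I$, such that the following holds for all $d\ge d_0$ and $\varepsilon\in(0,1/4)$. There is a distribution $\mathcal D_{d,\varepsilon}$ over a hidden rate in $I$, a random codebook $S$ of that rate, and a response family that is $(p,\varepsilon)$ accurate for every $p\ge2$, under which every randomized adaptive algorithm whose paths satisfy*

$$\sum_t\big(b_t+\log(1/\varepsilon)\big)\le cd\tag{1}$$

*has*

$$\mathbb P_{\mathcal D_{d,\varepsilon}}\Big[d_{\rm TV}\big(\mathcal L(\widehat X\mid S),\nu_S\big)\ge0.9\Big]\ge0.9.\tag{2}$$

The distribution does not depend on the algorithm, its horizon, or its state space. The original statement follows at once.

**Corollary 3** (Theorem 2 of BQC). *Let $p\ge2$, $d\ge d_0$, $\varepsilon\in(0,1/4)$, and let $R_\star\ge1$ be an integer. Put*

$$\Lambda_\star=1+\log d+\log(1+R_\star)+p\log(1/\varepsilon).$$

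*The responses under $\mathcal D_{d,\varepsilon}$ are $(p,\varepsilon)$ accurate, and (2) holds for every randomized adaptive algorithm whose paths satisfy*

$$\sum_t|K_{b_t}(k_t)|\le R_\star,\qquad\sum_t(b_t+\Lambda_\star)\le cd.$$

*Proof.* Since $\log(1/\varepsilon)\le\Lambda_\star$, the second condition implies (1). □

The bounds on evaluations and calls in Corollaries 3 and 4 of BQC also lose their $\log d$ terms.

**Corollary 4** (Evaluations and calls). *In the setting of Theorem 2, conclusion (2) holds for every algorithm that receives at most $cd/\log(1/\varepsilon)$ shell estimates on each path. It also holds for every algorithm that makes at most $cd/(b+\log(1/\varepsilon))$ queries on each path, all of half width $b$.*

*Proof.* We have $|K_b(k)|=1+\min\{b,k\}+\min\{b,d-k\}\ge b+1$ and $\log(1/\varepsilon)\ge1$. Hence $b+\log(1/\varepsilon)\le|K_b(k)|\log(1/\varepsilon)$, so the first hypothesis implies (1). The second is (1) at a fixed width. □

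## 4 Why a Band Rarely Finds the Hidden Radius

This section proves Theorem 2.

### 4.1 From a hidden radius to an instance

Put $n_j=\lceil 2^d/B_j\rceil$. Since $B_j\le2^d$,

$$\frac1{B_j}\le\frac{n_j}{2^d}\le\frac2{B_j}.\tag{3}$$

The usual entropy estimate for $B_j$ gives constants $0<\alpha<\beta<1/2$ and $d_0\ge400$, depending only on $I$, such that for $d\ge d_0$ the set $M=\mathbb Z\cap[\alpha d,\beta d]$ satisfies

$$|M|\ge(\beta-\alpha)d/2,\qquad\rho(n_j)\in I\quad\text{for all }j\in M.\tag{4}$$

Appendix B records this calculation.

To define $\mathcal D_{d,\varepsilon}$, draw $J$ uniformly from $M$, draw a random codebook $S$ of size $n_J$, and answer with

$$\widehat m_{S,k}(x)=\begin{cases}m_{U,k}(x)&\text{if }\|m_{S,k}(x)-m_{U,k}(x)\|_2\le\varepsilon\sqrt d,\\ m_{S,k}(x)&\text{otherwise.}\end{cases}\tag{5}$$

The error is at most $\varepsilon\sqrt d$ for every $S$, $k$, and $x$, so Definition 1 holds for every $p$.

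Say that the shell $(x,k)$ *reveals* if $\widehat m_{S,k}(x)\ne m_{U,k}(x)$. A band query reveals if one of its shells does.

### 4.2 Geometric decay for one shell

Write $\bar k=\min\{k,d-k\}$, so that $B_k=B_{\bar k}$. Let $s=\log(2-2\beta)$, which lies in $(0,1)$.

**Lemma 5** (One shell). *For every fixed $x$, $k$, and $j\in M$,*

$$\mathbb P\big[(x,k)\text{ reveals}\mid J=j\big]\le2\varepsilon^{-2}e^{-s|j-\bar k|}.$$

*Proof.* For integers $0\le u\le v\le d/2$ with $u\le\beta d$,

$$\frac{B_v}{B_u}=\prod_{i=0}^{v-u-1}\frac{d-u-i}{v-i}\ge e^{s(v-u)}.\tag{6}$$

Indeed, $d-u\ge v$, so each factor is at least $(d-u)/v\ge2-2\beta$.

Condition on $J=j$. The occupancy $N=N_{S,k}(x)$ has law $\mathrm{Bin}(n_j,\theta)$ with $\theta=B_{\bar k}/2^d$.

*Case $\bar k\le j$.* A shell containing no codeword does not reveal. By (3) and (6), the probability of revealing is at most

$$\mathbb P[N\ge1]\le n_j\theta\le\frac{2B_{\bar k}}{B_j}\le2e^{-s(j-\bar k)}.$$

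*Case $\bar k>j$.* Condition further on the set of indices whose codewords lie in $H_k(x)$. These $N$ codewords are independent and uniform on the shell, each with mean $m_{U,k}(x)$ and squared norm $d$. The conditional expectation of $\|m_{S,k}(x)-m_{U,k}(x)\|_2^2$ is therefore at most $d/N$ when $N\ge1$, and it is zero when $N=0$. In both cases it is at most $2d/(N+1)$. By Markov's inequality, the shell reveals with probability at most $2\varepsilon^{-2}\,\mathbb E[1/(N+1)]$. Finally, (3) and (6) give

$$\mathbb E\frac1{N+1}=\int_0^1(1-\theta+\theta z)^{n_j}\,dz\le\frac1{n_j\theta}\le\frac{B_j}{B_{\bar k}}\le e^{-s(\bar k-j)}.\qquad\square$$

### 4.3 An additive charge for one band

**Lemma 6** (One band). *Let $C=18/(s(\beta-\alpha))$. Every fixed query satisfies*

$$\mathbb P\big[(x,k_0,b)\text{ reveals}\big]\le C\,\frac{b+\log(1/\varepsilon)}d.$$

*Proof.* The band contains at most $2b+1$ radii. Each satisfies $|\bar k-\bar k_0|\le|k-k_0|\le b$, and hence $|j-\bar k|\ge|j-\bar k_0|-b$. By Lemma 5 and a union bound, the query reveals given $J=j$ with probability at most $f(|j-\bar k_0|)$, where

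$$f(z)=\min\{1,e^{-s(z-w)}\},\qquad w=b+\frac1s\log\frac{4b+2}{\varepsilon^2}.$$

Since $f$ is nonincreasing,

$$\sum_{j\in\mathbb Z}f(|j-\bar k_0|)\le1+2\int_0^\infty f(z)\,dz=1+2w+\frac2s\le\frac{6b+5+4\log(1/\varepsilon)}s.$$

The last step uses $s<1$ and $\log(4b+2)\le1+2b$. Because $\log(1/\varepsilon)\ge1$, the right side is at most $9(b+\log(1/\varepsilon))/s$. Divide by $|M|$ and apply (4). □

### 4.4 From fixed queries to sampling error

*Proof of Theorem 2.* Set $c=1/(200C)$ and fix the seed $\omega$. Run the algorithm with the null mean as the answer at every shell. The queries $(x_t,k_t,b_t)$ of this null run satisfy (1). These queries and the output $X^0$ depend only on $\omega$.

If none of these queries reveals for $S$, then by induction on $t$ the real run with the same seed makes the same queries, receives the same answers, and outputs $X^0$. So $\widehat X\in A(S)$ requires that $X^0\in A(S)$ or that some query of the null run reveals.

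The instance is independent of $\omega$, so Lemma 6 applies to each of these queries. By (3), the fixed point $X^0$ lies in $A(S)$ with probability at most $\max_{j\in M}2/B_j\le2/d$. Therefore

$$\mathbb P\big[\widehat X\in A(S)\mid\omega\big]\le\frac2d+\frac Cd\sum_t\big(b_t+\log(1/\varepsilon)\big)\le\frac1{200}+\frac1{200}=0.01.$$

Average over $\omega$. By Markov's inequality, $\mathbb P[\widehat X\in A(S)\mid S]\le0.1$ on a set of instances of probability at least $0.9$. Since $\nu_S(A(S))=1$, the total variation distance is at least $0.9$ on each such instance. □

## 5 Related Work

BQC is the closest work, and it contains the only earlier proof of the radial budget law that we know. We keep its model, its additive accounting for a band, and its use of the symmetry $B_k=B_{d-k}$. The two probability estimates reproved inside Lemma 5, including the integral for $\mathbb E[1/(N+1)]$, appear there as Lemmas 6 and 9. BQC bases its response rule on a different estimate, averaged over the channel. With rule (5), the estimate at a fixed point is enough.

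The geometry is shorter because it needs an inequality in the opposite direction. Counting covered rates requires an upper bound on how fast $\log B_k$ changes. No constant bound holds near $k=0$ or $k=d$, so BQC first localizes the relevant radii under a margin condition. Counting hidden radii requires only a lower bound on $|\log B_k-\log B_j|$ for $j\in M$. Inequality (6) provides one for every $k$, including the endpoints and the midpoint. Table 1 compares the two proofs.

*Table 1: The two proofs. Statement numbers in the middle column refer to BQC.*

| Step | BQC | This paper |
|---|---|---|
| Hidden parameter | rate from a grid with controlled gaps (Lemma 17) | uniform integer radius |
| Response rule | four cases and a channel averaged test (Lemmas 8, 10, 11) | one pointwise test, accurate by definition |
| Geometry | anchors, windows, two branch localization, grid count (Lemmas 12, 14–16) | inequality (6) and one sum |
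| Adaptivity | sequential maximal coupling with two budgets (Theorem 19) | fixed seed and a union bound |
| Sampling error | two Markov bounds, triangle inequality, case split on $\Lambda_\star$ | one Markov bound |
| Charge per call | $b+\Lambda_\star$, under a cap $R_\star$ | $b+\log(1/\varepsilon)$, with no cap |

Both proofs follow the plan of Xun & Price (2026): hide the size of a random codebook, compare with a null run, and test the output against the support. Their spherical warmup describes the empty and averaging regimes that form the two cases of Lemma 5. Their oracle returns the null score when it is close to the true score in $L^p$.

Chen & Wang (2026) prove a nearly linear lower bound for masked diffusion, where a hidden integer marks the critical number of revealed coordinates. Our radius $J$ plays the analogous role. For Gaussian noise, Wang & Zhang (2026) fix the sampler's randomness, take a union bound over the reference queries, and sum a geometric series over codebook sizes. Chen et al. (2026) also use geometrically spaced sizes. These results concern other oracles and do not give the law for bands of shells.

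Answering with a reference value whenever the tolerance permits, and then following the resulting fixed sequence of queries, is a standard argument in the statistical query model of Kearns (1998); see Feldman (2017). Rule (5) and Section 4.4 apply that argument to denoisers.

## 6 Conclusion

The radial budget law follows from one fact about a fixed query: it departs from the background with probability $O((b+\log(1/\varepsilon))/d)$. Hiding a radius reduces this fact to a binomial ratio and a variance bound, and fixing the seed extends it to adaptive algorithms. One hard distribution then serves every cap and moment order. The argument uses the fact that a sparse shell is usually empty, so, like the original, it makes no claim about Gaussian denoisers.

## AI use statement

This paper, including its proof, was produced by an AI system.

## Reproducibility statement

Section 4 and the two appendices contain the complete argument. It has not been formalized in a proof assistant.

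## References

Anonymous. Beyond query count: A radial budget for sampling. Submission to ICLR 2027, 2026.

Fan Chen, Sitan Chen, Sinho Chewi, Jianfeng Lu, Liye Wang, and Matthew S. Zhang. Settling the query complexity of diffusion model sampling. *arXiv:2612.31494*, 2026.

Sitan Chen and Liye Wang. Parallelism, critical windows, and separations among diffusion language models. *arXiv:2609.20539*, 2026.

Vitaly Feldman. A general characterization of the statistical query complexity. In *Conference on Learning Theory*, 2017. arXiv:1608.02198.

Olav Kallenberg. *Foundations of Modern Probability*. Springer, second edition, 2002.

Michael Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

Shihao Wang and Xueru Zhang. Score accuracy and the query complexity of diffusion sampling. *arXiv:2612.27482*, 2026.

Zhiyang Xun and Eric Price. Query lower bounds for diffusion sampling. *arXiv:2604.10857*, 2026.

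## A Seed and Budget Conventions

BQC specifies algorithms by probability kernels on standard Borel spaces. For any probability kernel $\mu$ into such a space, there is a measurable map $g$ such that $g(y,\xi)$ has law $\mu(y,\cdot)$ for every $y$ when $\xi$ is uniform on $[0,1]$ (Kallenberg, 2002, Lemma 3.22). Taking $\omega$ to be a sequence of independent uniform variables, one for each use of a kernel, gives the description in Section 2.

As in BQC, the budget is imposed on every possible path, including the null path. It would suffice to assume (1) almost surely on real runs. In that case, modify the algorithm to stop with a fixed output whenever its next query would violate (1). The real runs are almost surely unchanged, and every path now satisfies (1). Each query costs at least one, so every path is finite.

## B Placing the Hidden Rate in $I$

We verify (4). Let $h(q)=-q\log q-(1-q)\log(1-q)$ and $a(q)=\log2-h(q)$. The map $a$ is a decreasing bijection from $(0,1/2)$ onto $(0,\log2)$. Define $\alpha<\beta$ by $a(\alpha)=(\kappa_L+\kappa_U)/2$ and $a(\beta)=\kappa_L$.

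For $j\in M$, the number $B_je^{-dh(j/d)}$ is the probability that $\mathrm{Bin}(d,j/d)$ equals its mode $j$, so it lies in $[1/(d+1),1]$. Together with (3), this gives

$$\kappa_L\le a(j/d)\le\rho(n_j)\le a(j/d)+\frac{\log(2d+2)}d\le\frac{\kappa_L+\kappa_U}2+\frac{\log(2d+2)}d.$$

Also $|M|\ge(\beta-\alpha)d-1$. Both parts of (4) therefore hold for all $d$ above a threshold $d_0\ge400$ that depends only on $I$. □
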